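# When does a wrong shape restriction reduce the additive Cox model to a linear one?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-restricted Cox regression (SR-Cox) has been reported to return the ordinary linear Cox fit when a convex shape is imposed on a concave covariate effect. The corresponding statement is true for least squares. In this paper, we show that it is false for the partial likelihood, and we find the conditions that replace it. Let the covariate be independent of the other covariates and of the censoring time. Then the convex fit is linear in every design if and only if the relative risk, rather than its logarithm, is concave. The concave fit is linear in every design only if the covariate has no effect. We give such a necessary and sufficient condition for each of the eight nonlinear shapes of SR-Cox. For logarithmic and quadratic effects, the conditions remain necessary when no covariate is omitted and the model is otherwise correct. With a single covariate, the reported reduction holds for every monotone effect, and on the real line it holds in every design for no other effect. Finally, we find the limiting probability that the active-set algorithm stops at the linear fit.

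## 1 Introduction

Shape restrictions allow a nonlinear covariate effect to be estimated without a smoothing parameter. Chen and Samworth (2016) developed this approach for generalized additive models. Deng et al. (2021) carried it over to the Cox model and computed the resulting SR-Cox estimator with an active-set algorithm. Lang, Liu and Qin (2024) obtained convergence rates and efficiency when the shapes are correctly specified.

In practice the analyst must choose between convexity and concavity, and may choose wrongly. Deng et al. (2021, Sections 4, 5 and 7) state that the algorithm then discards every knot and returns the linear Cox fit. We call this *collapse*. Their evidence includes a simulation in which a convex function is fitted to the effect $-x^2$. If collapse always occurred, a wrong choice would be easy to recognize, and fitted curvature could be trusted to have the right sign.

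For least squares, the convex projection of a concave function is indeed affine (Guntuboyina and Sen, 2015, Section 6). The partial likelihood is harder, because its risk sets change over time in a way that depends on the true effect. Struthers and Kalbfleisch (1986) and Lin and Wei (1989) identified the limit of a misspecified Cox estimator. Gail, Wieand and Piantadosi (1984), Bretagnolle and Huber-Carol (1988) and Kosorok, Lee and Fine (2004) studied the sign and attenuation of a linear coefficient under omitted covariates or frailty. In epidemiology, the depletion of susceptible subjects is a familiar explanation for flattened exposure-response curves (Stayner et al., 2003). To our knowledge, no earlier result determines when the *curvature* of a Cox fit must have the right sign.

In this paper, we answer this question for a covariate that is independent of the others, as in a randomized dose trial or in the simulations of Deng et al. (2021). The two main findings are as follows:

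* In general, the property that forces a convex fit to collapse is concavity of the relative risk. Concavity of the log relative risk is not enough, and there is no counterpart for concave fits.
* With a single covariate, the log scale is the right one, provided that the effect is monotone. The proof uses total positivity of a kernel built from the risk sets.

Our tools are the martingale residuals of Therneau, Grambsch and Fleming (1990), their cumulative sums (Lin, Wei and Ying, 1993), and the sign-change arguments of Karlin and Novikoff (1963) and Karlin (1968).

The paper is organized as follows. Section 2 defines collapse and gives a criterion for it. Section 3 contains the population results, and Section 4 treats the active-set algorithm. Section 5 gives illustrations and Section 6 concludes. The propositions are proved in the Appendix.

## 2 Cox regression with a misspecified shape

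Let $T$ and $C$ be the failure and censoring times, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Let $X$ be the covariate of interest, and let $Z$ collect all other covariates, observed or not. Given $(X,Z,C)$, the hazard of $T$ is
$$\lambda(t\mid Z)\,e^{r(X)},$$
where $r$ is a continuous function on an interval $I$. We write $s=e^r$ for the relative risk and $\Lambda(t\mid z)=\int_0^t\lambda(u\mid z)\,du$.

The analyst fits a Cox model with predictor $\xi=k(Z)+f(X)$. Here $k$ ranges over a convex class $\mathcal K$ of bounded functions, which may contain linear and shape-restricted terms and need not be correct. The function $f$ ranges over the class $\mathcal F_q$ of continuous piecewise linear functions on $\mathbb R$ having shape $q$ of Table 1. Let $\mathcal F_q^0$ be the members that use no knot: the constants for $q=2,3$, and the affine members for $q\ge4$. The population log partial likelihood is the concave function
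$$\ell(\xi)=E\big[\delta\{\xi-\log S_\xi(Y)\}\big],\qquad S_\xi(t)=E\big[1\{Y\ge t\}e^{\xi}\big].$$
By dominated convergence, also admitting step functions or smooth functions of shape $q$ does not change its supremum.

**Assumptions.**

A1). $X$ is nondegenerate, has compact support in $I$, and is independent of $(Z,C)$.

A2). $0<C\le\tau<\infty$, $P(C=\tau)>0$, $\lambda(t\mid z)>0$, and $\Lambda(\tau\mid Z)$ is bounded.

A3). $\ell$ attains its supremum over $\mathcal K\times\mathcal F_q^0$, say at $\xi^*=k^*(Z)+bX$.

A *design* is a choice of the law of $(X,Z,C)$, of $\lambda(t\mid z)$ and of $\mathcal K$ satisfying A1–A3. Shape $q$ *collapses* if $\xi^*$ also maximizes $\ell$ over $\mathcal K\times\mathcal F_q$.

### 2.1 A criterion based on martingale residuals

Define the limiting Breslow estimator and martingale residual by
$$\Lambda^*(t)=\int_0^t\frac{P(Y\in du,\ \delta=1)}{S_{\xi^*}(u)},\qquad M=\delta-e^{\xi^*}\Lambda^*(Y),$$
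and put
$$m(x)=E[M\mid X=x],\qquad F(a)=E[M\,1\{X>a\}].$$
The derivative of $\ell$ at $\xi^*$ in a bounded direction $g$ is $E[Mg]$. Thus $E[M]=0$, and optimality gives $E[M(k-k^*)]\le0$ and $bE[MX]=0$. By concavity,
$$\ell(k+f)-\ell(\xi^*)\le E[Mf(X)]=\int F(a)f'(a)\,da.\tag{1}$$
Optimality also shows that $\int F=E[MX]$ is zero for shapes 4 and 7, and is at most zero for shape 5.

We say that $F$ *crosses downward* if, for some $a_0$, $F\ge0$ to the left of $a_0$ and $F\le0$ to its right. In that case every convex $f$ satisfies $\int Ff'\le f'(a_0+)\int F$. Hence, by (1):

> Shapes 4 and 5 collapse if $F$ crosses downward. Shape 7 collapses if $-F$ crosses downward.

## 3 Collapse of the shape-restricted fit

### 3.1 The eight nonlinear shapes

For points $x_1<x_2<x_3$ of $I$, let $\sigma_1$ and $\sigma_2$ be the slopes of the chords of $s=e^r$ over $[x_1,x_2]$ and $[x_2,x_3]$.

**Table 1.** Conditions for collapse in every design. The numbering follows Deng et al. (2021).

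| Shape # | Imposed shape | Condition on the true effect |
|---|---|---|
| 2 | Increasing | $r$ is nonincreasing |
| 3 | Decreasing | $r$ is nondecreasing |
| 4 | Convex | $e^r$ is concave |
| 5 | Convex increasing | $\sigma_2\le\max(\sigma_1,0)$ for all triples |
| 6 | Convex decreasing | $\sigma_1\ge\min(\sigma_2,0)$ for all triples |
| 7 | Concave | $r$ is constant |
| 8 | Concave increasing | $r$ is nonincreasing |
| 9 | Concave decreasing | $r$ is nondecreasing |

**Proposition 1.** Shape $q$ collapses in every design if and only if $r$ satisfies the condition in Table 1. If the condition fails, collapse fails in a design where $X$ takes three values, $C\equiv1$, and $Z$ is an omitted frailty with at most three values.

The asymmetry between shapes 4 and 7 has a simple source. The probability of an observed failure is concave in $s$, while the fitted expected number of failures is $e^{bx}$ times a log-convex function of $s$. Both facts bend the residuals toward concavity.

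### 3.2 Correctly specified models

One might attribute the failures in Proposition 1 to the omitted frailty. For many effects of interest they persist without it. Call a design *correct* if $Z$ is an observed scalar, $\lambda(t\mid z)=e^z$ and $\mathcal K=\{\gamma z:\gamma\in\mathbb R\}$. Then the imposed shape is the only error in the model.

**Proposition 2.** Suppose that $r(x)/(1+|x|)$ is unbounded on $I$. Then shape $q$ collapses in every correct design if and only if $r$ satisfies the condition in Table 1.

This covers $\pm x^2$ on $\mathbb R$ and $\alpha\log x$, $\alpha\neq0$, on $(0,\infty)$. Some hypothesis on $r$ is needed, since shapes 4 and 7 collapse in every correct design when $r$ is affine.

### 3.3 A single covariate, and symmetric designs

**Proposition 3.** Consider designs in which $Z$ is absent.

(a) If $r$ is monotone and concave, the convex fit collapses. If $r$ is monotone and convex, the concave fit collapses.

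(b) If $r$ is concave on $I=\mathbb R$ and not monotone, the convex fit fails to collapse in some design where $X$ takes four values. The same holds for a convex $r$ and the concave fit.

Thus, for a concave or convex effect of a single covariate on the real line, the opposite shape always collapses exactly when the effect is monotone. For other effects, symmetry of the design can restore collapse.

**Proposition 4.** Let $X$ be symmetric about zero, let $r$ be even, and let $Z$ be arbitrary. If $r$ is nonincreasing in $|x|$, the convex fit collapses. If $r$ is nondecreasing in $|x|$, the concave fit collapses.

## 4 Consequences for the active-set algorithm

Now take a sample of size $n$ and impose convexity. The algorithm starts from the linear Cox fit, with martingale residuals $\hat M_i$. The score for a knot at $a$ is
$$H_n(a)=\sum_{i=1}^n\hat M_i(X_i-a)_+ .$$
The linear fit solves the constrained problem exactly when $H_n\le0$ at all candidate knots. Denote this event by $\mathcal E_n$.

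**Proposition 5.** Let $\mathcal K$ consist of the linear functions of a bounded observed vector, and suppose that the population linear fit has unique coefficients. Let $X$ have a continuous positive density on its support $[x_L,x_R]$, on which $r$ is not constant. Suppose that $e^r$ is concave, or that the first case of Proposition 4 holds.

(a) If the candidate knots are sample quantiles at finitely many fixed levels, then $P(\mathcal E_n)\to1$.

(b) If all order statistics are candidate knots, then $P(\mathcal E_n)\to p(x_L)\,p(x_R)\in(0,1)$, where
$$p(x)=P\Big(\sum_{j=1}^k V_jE_j\le0\ \text{ for all }k\ge1\Big).$$
Here $V_j$ is the sum of the first $j$ terms of an i.i.d. sequence distributed as $M$ given $X=x$. The $E_j$ are independent standard exponential variables, independent of that sequence.

With all order statistics as knots, a few extreme observations therefore create spurious knots with a probability that does not vanish.

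## 5 Illustrations

### 5.1 Logarithmic effects

Let $r(x)=\alpha\log x$ with $\alpha>0$, which is concave and increasing. With a single covariate, the convex fit collapses for every $\alpha$. With a second, independent and correctly modeled covariate, it collapses in every design if and only if $\alpha\le1$.

The threshold lies in the practical range. For the primary biliary cirrhosis data, Deng et al. (2021, Table 4) report the coefficients $0.86$ for log bilirubin and $2.39$ for log prothrombin time. Those covariates need not be independent, so we quote them only to indicate scale.

### 5.2 The quadratic effect

Experiment 4 of Deng et al. (2021) fits a convex function to a multiple of $-x^2$, with independent normal covariates. After truncating the covariates and the follow-up, this design satisfies Proposition 4. Proposition 5(a) then predicts the reported equality of the SR-Cox and linear estimates when quantile knots are used. The equality depends on the design. By Proposition 3(b), the same effect has a nonlinear convex fit under another law of $X$, even with no second covariate.

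## 6 Concluding remarks

Under A1–A3, a convex population fit that improves on the linear fit proves that the relative risk is not concave. It does not prove that the log relative risk is not concave. A concave fit that improves on the linear fit can arise from any nonconstant effect if a frailty is present. With one covariate and a monotone effect, both kinds of fitted curvature can be read on the log scale.

Two questions remain open. We have not classified correct designs when $r(x)/(1+|x|)$ is bounded, and we have not treated dependent covariates or delayed entry.

## 7 Appendix

### Proof of Proposition 1

The reflection $x\mapsto-x$ exchanges shapes 2 and 3, 5 and 6, and 8 and 9. It suffices to treat shapes 2, 4, 5, 7 and 8.

*Sufficiency.* By A1, $m(x)=A(s(x))-e^{bx}B(s(x))$, where
$$A(s)=1-E\,e^{-s\Lambda(C\mid Z)},\qquad B(s)=E\Big[e^{k^*(Z)}\int_0^Ce^{-s\Lambda(t\mid Z)}\,d\Lambda^*(t)\Big].$$
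The function $A$ is positive, concave and strictly increasing. The function $B$ is positive, finite and nonincreasing, and it is log-convex by Hölder's inequality. So $\Phi=\log A-\log B$ is strictly increasing and strictly concave, and $m$ has the same sign as
$$\psi(x)=\Phi(s(x))-bx.\tag{2}$$

If $\psi$ is quasi-concave, then $F$ crosses downward. Indeed, $J=\{\psi>0\}$ is an interval. To its left $F(a)=-E[m(X)1\{X\le a\}]\ge0$, on it $F$ is nonincreasing, and to its right $F\le0$. (If $J$ is empty, $E[M]=0$ gives $F=0$.)

For shape 4, $s$ is concave, so $\psi$ is concave.

For shape 5, we have $b\ge0$. Suppose that $\psi(x_2)<\min\{\psi(x_1),\psi(x_3)\}$ for some triple. Then $\Phi(s(x_3))>\Phi(s(x_2))$, so $\sigma_2>0$, and the condition gives $\sigma_1\ge\sigma_2$. Hence $s$, and therefore $\psi$, is concave on the triple, a contradiction. So $\psi$ is quasi-concave.

For shapes 2 and 8, we have $b\ge0$ and $\psi$ is nonincreasing. Hence $F\le0$, and (1) applies because $f'\ge0$.

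For shape 7, $\psi$ is affine, so $F$ has one sign. Since $\int F=0$, the right side of (1) vanishes.

*Necessity.* Fix a triple and a function
$$\Psi(s)=\sum_i c_i(1-e^{-v_is})$$
with one or two terms and $c_i,v_i>0$. Let $X$ be uniform on the triple, $C\equiv1$, $\lambda(t\mid z)=e^z$ and $\mathcal K=\{0\}$. For small $p>0$, let $e^Z=v_i$ with probability $pc_i$, and $e^Z=p^2$ otherwise.

As $p\to0$, we have $P(\delta=1\mid X=x)=p\Psi(s(x))+o(p)$ and $P(Y=1\mid X=x)\to1$. Therefore
$$\frac{\ell(f)}p\ \longrightarrow\ \tilde\ell(f)=\frac13\sum_{j=1}^3\Psi(s(x_j))\Big\{f(x_j)-\log\Big(\frac13\sum_{l=1}^3e^{f(x_l)}\Big)\Big\}.$$
The limit is maximized exactly when $f(x_j)=\log\Psi(s(x_j))$ up to a constant. Also $\tilde\ell(bx)\to-\infty$ as $|b|\to\infty$. Pointwise convergence of concave functions is locally uniform, so A3 holds for small $p$ and $\max_b\ell(bx)/p\to\max_b\tilde\ell(bx)$.

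Suppose that the piecewise linear interpolant $\bar f$ of the values $\log\Psi(s(x_j))$, extended linearly, has shape $q$ and is not affine. Then, for small $p$,
$$\ell(\bar f)>\max_b\ell(bx),\tag{3}$$
and collapse fails. It remains to choose the triple and $\Psi$.

For shapes 2, 7 and 8, failure of the condition and continuity give a triple with $s(x_1)<s(x_2)<s(x_3)$, after a reflection if needed for shape 7. Take $\Psi(s)=1-e^{-vs}$. As $v\to\infty$, $\bar f(x_j)=-(1+o(1))e^{-vs(x_j)}$. For large $v$, the two slopes of $\bar f$ are thus positive and strictly decreasing.

For shape 4, there is a triple with $\sigma_1<\sigma_2$.

For shape 5, there is a triple with $\sigma_2>\max(\sigma_1,0)$, and we may assume $\sigma_1\ge0$. Indeed, if $\sigma_1<0$, choose a level strictly between $s(x_2)$ and $\min\{s(x_1),s(x_3)\}$. Replace $x_1$ and $x_2$ by points of $(x_1,x_2)$ and $(x_2,x_3)$ where $s$ takes this level. Then $\sigma_1=0<\sigma_2$.

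For both shapes 4 and 5, take
$$\Psi(s)=(1-e^{-Ns})+N(1-e^{-\epsilon s/N}).$$
Then $\epsilon^{-1}\log\Psi(s)\to s$ as first $N\to\infty$ and then $\epsilon\to0$. So the slopes of $\bar f$ are strictly increasing for suitable $\epsilon$ and $N$. They have the signs of $\sigma_1$ and $\sigma_2$, because $\Psi$ is strictly increasing. ∎

### Proof of Proposition 2

Sufficiency follows from Proposition 1. For necessity, start from the design satisfying (3), and call its criterion $\ell_0$. We add a vanishing fraction of subjects who force the coefficient of $Z$ toward zero in the linear fit.

Choose a sequence of points $x^*\in I$ along which $r(x^*)$ has constant sign and $L/\rho\to\infty$, where
$$L=|r(x^*)|/3,\qquad\rho=1+|x^*|.$$
Let $X=x^*$ with probability $\eta$. Independently, let $Z$ take each of the values $\pm L$ with probability $\theta$. Otherwise $X$ and $Z$ keep their former laws. The hazard is $e^{z+r(x)}$, $C\equiv1$ and $\mathcal K=\{\gamma z\}$, so the design is correct. We take

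* Case 1, $r(x^*)<0$: $\ \eta=\theta=\exp(-\sqrt{L\rho})$.
* Case 2, $r(x^*)>0$: $\ \eta=(L\rho)^{-1/2}$ and $\theta=(\rho/L)^{1/4}$.

In both cases $\theta\to0$ and $\eta\rho\to0$. Call a value of $(X,Z)$ a *cell*, and call the original cells *regular*. There are at most 20 cells.

*Step 1: $\ell(\bar f)\to\ell_0(\bar f)$.* We have $\bar f(x^*)=O(\rho)$, and the regular cells keep $S_{\bar f}$ bounded away from zero on $[0,1]$. Hence $\log S_{\bar f}=O(\rho)$, and subjects with $X=x^*$ contribute $O(\eta\rho)=o(1)$ to $\ell(\bar f)$.

In Case 1, their share of $S_{\bar f}(t)$ is at most $\eta e^{O(\rho)}\to0$.

In Case 2, their hazard is at least $e^{2L}$, so their share tends to zero uniformly for $t\ge t_0=e^{-3L/2}$. All other subjects have hazard $O(e^L)$. Those among them who fail before $t_0$ therefore contribute $O(\rho e^{-L/2})=o(1)$.

The remaining irregular cells have mass $O(\theta)$ and bounded $\bar f$. The claim follows.

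*Step 2: two bounds.* Let cell $c$ have mass $\pi_c$, predictor $\xi_c$ and contribution $\ell_c$ to $\ell(\xi)$. For every cell $c'$,
$$S_\xi(t)\ge\pi_{c'}e^{\xi_{c'}}P(Y\ge t\mid c').$$
Take $c'=c$, and note that the cumulative hazard of $c$ at $Y$ has mean at most one. This gives
$$\ell_c\le\pi_c\log(e/\pi_c)\le1.\tag{4}$$
For general $c'$, using $Y\le 1$,
$$\ell_c\le\pi_cP(\delta=1\mid c)\big\{\xi_c-\xi_{c'}-\log\big(\pi_{c'}P(Y=1\mid c')\big)\big\}.\tag{5}$$
These bounds show that $\ell(\gamma z+bx)\to-\infty$ as $|\gamma|+|b|\to\infty$, so A3 holds.

*Step 3: the linear fit.* Let $(\gamma,b)$ maximize $\ell(\gamma z+bx)$ over $\mathbb R^2$. The maximum is at least $\ell(0)\ge0$, so (4) gives $\ell_c\ge-19$ for every cell. Applying (5) to pairs of regular cells shows that $\gamma$ and $b$ stay bounded.

In Case 1, apply (5) with $c$ regular and $c'=(x^*,L\operatorname{sign}\gamma)$, whose hazard is at most one. We obtain $|\gamma|L\le2\sqrt{L\rho}+O(\rho)$.

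In Case 2, apply (5) with $c'$ regular and $c=(x^*,-L\operatorname{sign}\gamma)$, whose hazard is at least one. We obtain $|\gamma|L\le O(\rho)+O(1/(\eta\theta))$, where $\eta\theta L=(L/\rho)^{1/4}\to\infty$.

Thus $\gamma\to0$ in both cases. By (4), the irregular cells contribute at most $o(1)$. Deleting them from the risk sets can only increase the contributions of the regular cells. Hence
$$\ell(\gamma z+bx)\le\ell_0(\gamma z+bx)+o(1)\le\max_{b'}\ell_0(b'x)+o(1).$$
By Step 1 and (3), $\ell(\bar f)$ eventually exceeds this value. ∎

### Proof of Proposition 3(a)

By reflection, let $r$ be nondecreasing. Put
$$Q(t,x)=e^{-s(x)\Lambda(t)},\qquad\nu(dx)=e^{bx}P(X\in dx),\qquad u(x)=e^{r(x)-bx},$$
and $D(t)=\int Q(t,x)\,\nu(dx)$. Then
$$d\Lambda^*(t)=D(t)^{-1}\Big\{\int Q(t,y)u(y)\,\nu(dy)\Big\}\,d\Lambda(t).$$
It follows that $m(x)=e^{bx}\int K(x,y)\{u(x)-u(y)\}\,\nu(dy)$, with the symmetric kernel
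$$K(x,y)=\int_0^\tau Q(t,x)Q(t,y)\frac{P(C\ge t)}{D(t)}\,d\Lambda(t).$$
By antisymmetry, pairs on the same side of $a$ cancel in $F(a)$. Therefore
$$F(a)=\iint_{x\le a<y}K(x,y)\{u(y)-u(x)\}\,\nu(dx)\nu(dy)=\int W(a,c)\,du(c),\tag{6}$$
where $W(a,c)=N(a\wedge c,a\vee c)$ and
$$N(a,c)=\iint1\{x\le a\}\,K(x,y)\,1\{y>c\}\,\nu(dx)\nu(dy).$$

A nonnegative kernel is TP$_2$ if all its ordered $2\times2$ minors are nonnegative. We use the composition formula (Karlin, 1968): a $2\times2$ minor of a composition of two kernels is the integral of the products of their ordered $2\times 2$ minors.

Since $s$ and $\Lambda$ are nondecreasing, all ordered $2\times2$ minors of $Q$ are nonpositive. So $K$ is TP$_2$. The two indicator kernels are TP$_2$, and hence so is $N$.

Next we show that $W$ is TP$_2$, that is,
$$W(a,c')W(a',c)\le W(a,c)W(a',c')\qquad(a<a',\ c<c').\tag{7}$$
By symmetry, assume $a\le c$. If $a'\le c$, then (7) is the inequality for $N$. Otherwise let $d=a'\wedge c'$ and $d'=a'\vee c'$, so that $c<d$. Then
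$$N(a,c')N(c,a')N(c,c)\le N(a,c)N(c,d)N(c,d')\le N(a,c)N(c,c)N(d,d').$$
The first inequality is the TP$_2$ bound $N(a,c')N(c,c)\le N(a,c)N(c,c')$. The second holds because $N$ increases in its first argument and decreases in its second. Dividing by $N(c,c)$ gives (7). If $N(c,c)=0$, then $N(c,a')=0$ and (7) is immediate.

If $r$ is concave, then $u$ first increases and then decreases on the convex hull of the support. Thus $du=\mu_+-\mu_-$, with the positive measure $\mu_+$ lying to the left of the positive measure $\mu_-$. Put $U_\pm(a)=\int W(a,c)\,\mu_\pm(dc)$, so that $F=U_+-U_-$ by (6). Integrating (7) gives
$$U_+(a')U_-(a)\le U_+(a)U_-(a')\qquad(a<a').$$
This rules out $F(a)<0<F(a')$, so $F$ crosses downward.

If $r$ is convex, the same argument applied to $-u$ shows that $-F$ crosses downward. ∎

### Proof of Proposition 3(b)

Let $r$ be concave and not monotone, and translate its maximum to zero. After a reflection, $r(-2h)\le r(2h)$ along a sequence $h\to\infty$. By concavity, the successive differences in
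$$r(0)>r(h)>r(2h)>r(-3h)$$
tend to infinity. For convex $r$, applying this to $-r$ reverses the order.

Let $X/h$ take the values $0,1,2,-3$ with fixed probabilities, and let $\lambda\equiv1$. Censor at a fixed time so large that the censoring probability tends to zero with $1/h$. In the limit, the four groups fail one after another.

Number the groups in order of failure. Let group $j$ have mass $p_j$, fitted relative risk $w_j$ and true hazard $s_j$, and put
$$y_j=p_jw_j,\qquad R_j=\sum_{i>j}y_i .$$
At the failure time of a subject from group $j$, the surviving fraction of group $i$ is $U^{s_i/s_j}$, with $U$ uniform on $(0,1)$. By dominated convergence,
$$\ell\ \longrightarrow\ \ell_\infty=\sum_jp_j\int_0^1\log\frac{w_j}{y_jv+R_j}\,dv .$$
Differentiation gives
$$\frac{\partial\ell_\infty}{\partial\log w_j}=R_j\Delta_j-y_j\sum_{i<j}\Delta_i,\qquad\Delta_i=\frac1{w_i}\log\Big(1+\frac{y_i}{R_i}\Big),\tag{8}$$
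where the first term is zero for the last group. The scores are homogeneous in the masses, so we need not normalize them.

We now label groups by their values of $x=X/h$. In each case we first give the value $2$ no mass and identify the linear fit. That fit is unique by strict concavity.

*Concave $r$.* The order of failure is $0,1,2,-3$. Choose the masses so that, at $w(x)=5^{-x}$,
$$y(0)=8(8^5-1),\qquad y(1)=7,\qquad y(-3)=1.$$
Then $\Delta(0)=\Delta(1)=\Delta:=5\log8$. The scores (8) at $1$ and $-3$ are $-6\Delta$ and $-2\Delta$. The slope score is $-6\Delta+6\Delta=0$, so $5^{-x}$ is the linear fit.

Now give the value $2$ a small mass $\epsilon$. The fitted slope is continuous in $\epsilon$, and by (8) the score at $2$ is
$$\epsilon\{1-2\Delta/25+o(1)\}=\epsilon\{1-\tfrac25\log8+o(1)\}>0.$$
Adding a small positive multiple of $(x-1)_+$ therefore improves on the linear fit.

*Convex $r$.* The order of failure is $-3,2,1,0$. At $w(x)=14^x$, take $y(0)=y(1)=1$, and choose $y(-3)$ so that $\Delta(-3)=\Delta:=(\log2)/98$. Then $\Delta(1)=7\Delta$. The scores at $-3$ and $1$ are $2\Delta$ and $6\Delta$, so the slope score again vanishes.

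With mass $\epsilon$ at $2$, the score there is
$$\epsilon\{1-196\Delta+o(1)\}=\epsilon\{1-2\log2+o(1)\}<0.$$
Adding a small positive multiple of $-(x-1)_+$ improves on the linear fit.

In each case, fix a small $\epsilon$. As in the proof of Proposition 1, the maximum of $\ell$ over affine functions is attained for large $h$ and converges to that of $\ell_\infty$. The strict improvement therefore persists for large $h$. ∎

### Proof of Proposition 4

Symmetry gives $\ell(k+bx)=\ell(k-bx)$. By concavity we may take $b=0$, so (2) becomes $\psi=\Phi\circ s$. In the first case $\psi$ is quasi-concave, and $F$ crosses downward. In the second case the same is true of $-\psi$ and $-F$. ∎

### Proof of Proposition 5

First we establish strict inequalities in the population. The function $\psi$ is continuous and quasi-concave. It is not identically zero on the support: in the concave case because $\Phi$ is strictly concave and $s$ is not constant, and in the symmetric case because $b=0$.

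If $\psi(x_L)\ge0$, then $\{\psi\ge0\}$ is an interval containing $x_L$, so $F\le0$ everywhere. Since $\int F=0$, this would force $m\equiv0$. Hence $m(x_L)<0$, and likewise $m(x_R)<0$.

Thus $F$ is positive just to the right of $x_L$ and negative just to the left of $x_R$. As it crosses downward and integrates to zero,
$$H(a):=E[M(X-a)_+]=\int_a^{x_R}F<0\qquad(x_L<a<x_R).$$

By concavity and the law of large numbers, the linear Cox estimator converges in probability to the population fit (cf. Struthers and Kalbfleisch, 1986). By the Glivenko–Cantelli theorem, the Breslow estimator converges uniformly to $\Lambda^*$. Hence $\max_i|\hat M_i-M_i|\to0$ and $\sup_a|H_n(a)/n-H(a)|\to0$ in probability. This proves (a), because knots at the sample minimum and maximum have zero score.

For (b), choose $\epsilon,c>0$ so that $m\le-3c$ within distance $\epsilon$ of either endpoint. With probability tending to one, $H_n<0$ on $[x_L+\epsilon,x_R-\epsilon]$.

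Order the observations as $X_{[1]}>X_{[2]}>\cdots$, and put $\hat V_j=\sum_{i\le j}\hat M_{[i]}$. Summation by parts gives
$$H_n(X_{[k+1]})=\sum_{j=1}^k\hat V_j\,(X_{[j]}-X_{[j+1]}).\tag{9}$$
Given the $X_i$, the $M_i$ are independent and bounded. By Hoeffding's inequality there is $c'>0$ with the following property for each fixed $K$. Outside an event of probability $\sum_{j>K}e^{-c'j}+o(1)$, we have $\hat V_j<0$ for all $j>K$ with $X_{[j]}\ge x_R-\epsilon$. Then all the inequalities $H_n\le0$ near $x_R$ follow from the first $K$ of them.

The same argument applies at $x_L$, because the linear score equations give $H_n(a)=\sum_i\hat M_i(a-X_i)_+$.

Consider the $K$ spacings at each end, multiplied by $n$ and by the density at that end. They converge jointly to $2K$ independent standard exponential variables. The conditional law of $M$ is weakly continuous in $x$. So the corresponding residuals converge jointly to independent copies of $M$ given $X=x_L$ or $X=x_R$, independent of the spacings.

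By A2, $\Lambda^*$ is continuous and strictly increasing on $[0,\tau]$, so $P(M=0\mid X=x)=0$. The limiting sums in (9) therefore have no atom at zero. Letting $n\to\infty$ and then $K\to\infty$ gives the limit $p(x_L)p(x_R)$.

Finally, an early failure has a positive residual, so $P(V_1>0)>0$ and $p(x)<1$. At each endpoint the walk $V_j$ has negative drift. It therefore stays negative forever with positive probability, and $p(x)>0$. ∎
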